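# The Exact Error Exponent of Invariant Causal Prediction with Adaptively Designed Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how reliably invariant causal prediction (ICP) can recover the causal predictors when each environment is designed after the earlier ones have been observed. In the model of Goddard, Xiang and Soloveychik, this is a zero-rate Gaussian multiple access channel with an unknown number of senders, whose shared codebook is rewritten using feedback. For $m$ predictors under their total power constraint, we prove that the optimal error exponent is exactly

$$\frac{P}{2\sigma^2}\cdot\frac{m^2}{m^2+m+2}.$$

Fixed designs achieve only $P/(8\sigma^2)$, and adaptive designs that excite one predictor at a time are strictly suboptimal for every $m\ge2$. The lower bounds on the error probability hold at every sample size. The matching algorithm first identifies the support up to complementation and then decides between the two remaining candidates.

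## I. Introduction

The ICP framework [1] identifies causal predictors through a regression that stays the same across environments. Goddard, Xiang and Soloveychik [2], extending [3], studied its error probability in the model

$$Y^e=X^e\gamma^*+N^e,\qquad N^e\sim\mathcal N(0,\sigma^2I),\tag{1}$$

where the support $S^*$ of $\gamma^*\in\mathbb R^m$ is uniformly random. They regard the columns of $X^e$ as the shared codebook of a Gaussian multiple access channel (MAC), and bound the error of all fixed designs that obey a total power constraint. They also note that their result may be of interest for zero-rate channels with feedback.

Feedback has a direct meaning in (1), since environments are often experiments performed one after another [4]. The total power constraint then lets the experimenter move power toward the predictors that are still in doubt. We ask what error probability is attainable in this way, and which designs attain it. We determine the exponent for every $m$.

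Exact feedback exponents under a peak energy constraint are known for one sender who knows the message [5], [6]; see also [7]. Our designer does not know $S^*$, so the problem is one of active hypothesis testing with a fixed budget. Nitinawarat, Atia and Veeravalli [8] solve that problem for two hypotheses and give bounds in general, noting that the exponent is hard to characterize even for three. The closest general results, due to Komiyama, Tsuchiya and Honda [9] and Vijayan [10], express the exponent for finitely many actions as the value of a game. In [10] this value is computed numerically from a partial differential equation with one variable per hypothesis. For measurements of one coordinate at a time, thresholding bandit bounds give the exponent up to a constant factor [11]. Limits on general adaptive linear measurements have been studied mainly for sparse estimation [12].

Our problem has $2^m$ hypotheses and a continuum of actions. To our knowledge, its exponent was not previously known for any $m\ge2$. Viewing the noise as an opponent is an idea from [13], [9], [10]. The new ingredients are an explicit optimal strategy for that opponent (Lemma 1) and a sharp covariance inequality on the discrete cube (Lemma 2).

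## II. Problem Formulation

As in [2], let $w\in\mathbb R^m$ be known with nonzero entries, let $S^*$ be uniform over the subsets of $\{1,\dots,m\}$, and put $\gamma_i^*=w_i\mathbb 1\{i\in S^*\}$. Environments are observed in order and contain $n$ samples in total.

In an *adaptive design*, each $X^e$ may depend on the data from earlier environments and on independent randomness. An environment may consist of a single sample. On every realization we require

$$\sum_{t=1}^n\sum_{i=1}^m(w_ix_{i,t})^2\le mnP.\tag{2}$$

A design is *single-predictor* if each row has at most one nonzero entry. The error probability of an estimate $\hat S$ is $P_{\rm err}=\mathsf P\{\hat S\ne S^*\}$.

### A. Differences from the Fixed-Design Model

**Power (per environment vs. total).** The constraints of [2] with $P_e=P$ imply (2). Our lower bounds assume only (2), while our algorithm satisfies the constraint in each environment.

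**Decoding (separate vs. pooled).** In [2], each environment is decoded separately and any mistake counts as an error. We let $\hat S$ use all the data. Our lower bounds therefore also hold for the criterion of [2], while our upper bounds concern pooled decoding.

### B. ICP vs. Gaussian MAC with Feedback

Let $b\in\{0,1\}^m$ be the indicator of $S^*$, and set $u_t=(w_ix_{i,t}/\sigma)_{i\le m}$. After dividing the responses by $\sigma$, the model becomes

$$Y_t=\langle u_t,b\rangle+Z_t,\qquad \sum_{t=1}^n\|u_t\|^2\le W:=\frac{mnP}{\sigma^2},\tag{3}$$

with independent $Z_t\sim\mathcal N(0,1)$. Thus $b$ lists the active senders, and the receiver chooses the next row $u_t$ of the codebook from the past outputs. We write $\mathsf P_b$ for the law given $b$, $\mathbf e_i$ for the unit vectors, and $\Phi$ for the Gaussian distribution function.

Without feedback, some column has energy at most $W/m$. Even when all other coordinates of $b$ are revealed, the error is then at least $\Phi(-\tfrac12\sqrt{W/m})$. Orthogonal columns of equal energy give at most $m$ times this value. The best fixed-design exponent is therefore $P/(8\sigma^2)$.

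With feedback, the answer is governed by the constants

$$T_m=m+1+\frac2m,\qquad T_m'=\frac{(m+1)^2}{m}.$$

For $m=1$, every design is single-predictor and $T_1=T_1'=4$.

## III. Lower Bounds on Error Probability

We construct artificial responses that keep two supports plausible, whatever the designer does. Only the supports in $\mathcal H=\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_m,\mathbf 1\}$ are needed. The following deterministic lemma is proved in Appendix A.

**Lemma 1.** *For each $\rho>0$ there are measurable functions $y_t=y_t(u_1,\dots,u_t)$ with the following property. If $\sum_t\|u_t\|^2\le T_m\rho$, then at least two elements $b\in\mathcal H$ satisfy*

$$c_b:=\sum_{t=1}^n\bigl(y_t-\langle u_t,b\rangle\bigr)^2\le\rho .$$

*If each $u_t$ has at most one nonzero entry, the same holds with $T_m'$ in place of $T_m$.*

**Proposition 1.** *Every adaptive design obeying (2) and every estimator satisfy*

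$$P_{\rm err}\ge\exp\left\{-\left(\sqrt{\frac{W}{2T}}+\sqrt{\ln(m+2)}\right)^2\right\}\tag{4}$$

*with $T=T_m$. For single-predictor designs, (4) holds with $T=T_m'$.*

*Proof.* Take $\rho=W/T$ in Lemma 1. Let $\mathsf Q$ be the law obtained by running the same design on the responses $Y_t=y_t+Z_t$. Then

$$\ln\frac{d\mathsf P_b}{d\mathsf Q}=\xi_b-\frac{c_b}2,\qquad \xi_b=\sum_t\bigl(\langle u_t,b\rangle-y_t\bigr)Z_t .$$

Let $\hat b$ be the estimate. On every realization we can choose $b^\circ\in\mathcal H\setminus\{\hat b\}$ with $c_{b^\circ}\le\rho$. By Jensen's inequality,

$$\sum_{b\in\mathcal H}\mathsf P_b\{\hat b\ne b\}\ge\mathbb E_{\mathsf Q}\,e^{\xi_{b^\circ}-c_{b^\circ}/2}\ge e^{\mathbb E_{\mathsf Q}\xi_{b^\circ}-\rho/2}.$$

The coefficient of $Z_t$ in $\xi_b$ is determined before $Z_t$ is drawn. Hence $\mathbb E_{\mathsf Q}\,e^{-\lambda\xi_b-\lambda^2c_b/2}=1$ for each $b$ and each $\lambda>0$. Summing over $\mathcal H$ and applying Jensen's inequality again gives

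$$-\lambda\,\mathbb E_{\mathsf Q}\xi_{b^\circ}-\lambda^2\rho/2\le\ln(m+2).$$

Optimizing over $\lambda$ yields $\mathbb E_{\mathsf Q}\xi_{b^\circ}\ge-\sqrt{2\rho\ln(m+2)}$. Since $|\mathcal H|\le m+2$, the average error over $\mathcal H$ is at least the right side of (4).

Finally, replacing $b$ by $b\oplus a$, for a fixed $a\in\{0,1\}^m$, only changes signs of entries of $u_t$ and adds a known constant to $Y_t$. So the same bound holds for the average error over $\mathcal H\oplus a$. Averaging over $a$ proves (4). ∎

**Remark 1.** Suppose that each column separately had to satisfy $\sum_t(w_ix_{i,t})^2\le nP$. The same proof, with $\mathcal H=\{\mathbf 0,\mathbf e_1\}$ and $y_t=\langle u_t,\mathbf e_1\rangle/2$, would bound the exponent by $P/(8\sigma^2)$. The gain from feedback thus depends on the pooling of power in (2).

## IV. Algorithms and Comparisons

### A. Algorithms

We use $K$ environments, where $K$ divides $n$. Environment $k$ repeats the row $(\sqrt{mP}\,v_{k,i}/w_i)_{i\le m}$ exactly $n/K$ times, for a unit vector $v_k$. With $\varepsilon=W/K$, its normalized sum of responses is

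$$\bar Y_k=\mu_k(b)+\mathcal N(0,1),\qquad \mu_k(b)=\sqrt\varepsilon\,\langle v_k,b\rangle .$$

The log-likelihood ratio relative to $\mathsf P_{\mathbf 0}$ after $k$ environments is

$$\ell_k(b)=\sum_{j\le k}\bigl(\mu_j(b)\bar Y_j-\mu_j(b)^2/2\bigr).$$

For $m\ge2$, partition $\{0,1\}^m$ into *classes* $[b]=\{b,\mathbf 1-b\}$, and set

$$T=T_m,\qquad \theta=\frac{1+2/m}{T},\qquad \beta=\frac1{m\varepsilon\sqrt K},\qquad \delta=\frac{\varepsilon}{2T}.$$

Let $\hat b_k$ maximize $\ell_k$, and define the margin

$$M_k=\ell_k(\hat b_k)-\max_{b\notin[\hat b_k]}\ell_k(b).$$

All ties are broken by a fixed rule.

**Algorithm 1.**

*Phase 1.* For $k=0,1,\dots$, as long as $\theta M_k<(K-k)\delta$:

1. Form the distribution $q(b)\propto e^{\beta\ell_k(b)}$, and let $C$ be its heaviest class.
2. If $q(C)\le\theta$, put $p=q$. Otherwise obtain $p$ by rescaling $q$ on $C$ and on its complement so that $p(C)=\theta$.
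3. Run environment $k+1$ with $v_{k+1}$ a top eigenvector of $\operatorname{Cov}_p(b)$.

*Phase 2.* Let $\tau\le K$ be the time at which Phase 1 stops. Run the remaining environments with $v=(2\hat b_\tau-\mathbf 1)/\sqrt m$. Return whichever of $\hat b_\tau$ and $\mathbf 1-\hat b_\tau$ is more likely given these remaining environments.

**Algorithm 2 (single-predictor, $m\ge1$).** Take the classes to be singletons, with $T=T_m'$ and $\theta=1/(m+1)$. Perform steps 1–3 for all $K$ environments, but choose $v_{k+1}=\mathbf e_i$ with $\operatorname{Var}_p(b_i)$ largest. Return $\hat b_K$.

Neither algorithm needs $\sigma$. In terms of the raw data, $\beta\ell_k$ does not involve $\sigma$, and both sides of the stopping rule scale as $\sigma^{-2}$.

To see why Algorithm 1 has two phases, suppose that $p$ gives mass $\theta$ to $\mathbf 0$ and mass $1/T$ to each $\mathbf e_i$. The top eigenvectors are then the contrasts $v\perp\mathbf 1$. Under a contrast, noise that favors some of the rivals $\mathbf e_i$ counts against others. However, contrasts cannot distinguish $\mathbf 0$ from $\mathbf 1$, and Phase 2 makes that decision.

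The next lemma, proved in Appendix B, shows that a good direction always exists.

**Lemma 2.** *Let $p$ be a distribution on $\{0,1\}^m$.*

*(a) Let $m\ge2$ and $\theta=(1+2/m)/T_m$. If every eigenvalue of $\operatorname{Cov}_p(b)$ is less than $1/T_m$, then one complementary pair has mass greater than $\theta$, and every other pair has mass less than $\theta$.*

*(b) Let $\theta=1/(m+1)$. If $\operatorname{Var}_p(b_i)<1/T_m'$ for every $i$, then one point has mass greater than $\theta$, and every other point has mass less than $\theta$.*

In step 2, either no class has $p$-mass above $\theta$, or some class has $p$-mass exactly $\theta$. Both alternatives contradict the conclusion of Lemma 2. So at every execution of step 3, in either algorithm,

$$\operatorname{Var}_p\langle v_{k+1},b\rangle\ge 1/T.\tag{5}$$

Appendix C turns (5) into the following bound.

**Proposition 2.** *Algorithm 1 with $T=T_m$, and Algorithm 2 with $T=T_m'$, satisfy*

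$$P_{\rm err}\le2^{m+1}K\exp\left\{-\frac W{2T}+\frac{m^2W}{\sqrt K}+\frac{\sqrt K}2\right\}.\tag{6}$$

### B. Exact Exponents

**Theorem 1.** *Fix $m\ge1$, $P>0$ and $\sigma>0$. The least error probability over adaptive designs obeying (2) satisfies*

$$-\ln P_{\rm err}=\frac{nP}{2\sigma^2}\cdot\frac{m^2}{m^2+m+2}+O(\sqrt n).$$

*The least error probability over single-predictor adaptive designs satisfies*

$$-\ln P_{\rm err}=\frac{nP}{2\sigma^2}\cdot\frac{m^2}{(m+1)^2}+O(\sqrt n).$$

*Either exponent can be approached arbitrarily closely with a number of environments that does not grow with $n$.*

*Proof.* Combine (4) with (6) for $K=n$, using Algorithm 2 when $m=1$. For the last claim, fix a large $K$ in (6) and discard fewer than $K$ samples so that $K$ divides $n$. ∎

The table lists the exponents in units of $P/(2\sigma^2)$.

| Design | $m=1$ | $m=2$ | $m=3$ | $m=8$ | $m\to\infty$ |
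|---|---|---|---|---|---|
| Fixed | 1/4 | 1/4 | 1/4 | 1/4 | 1/4 |
| Adaptive, single-predictor | 1/4 | 4/9 | 9/16 | 64/81 | 1 |
| Adaptive | 1/4 | 1/2 | 9/14 | 32/37 | 1 |

We note three consequences.

1. Exciting several predictors together gives no gain in exponent without feedback, because single-predictor rows already yield orthogonal columns. With feedback it gives a strict gain for every $m\ge2$.
2. The total energy needed for error $\eta\to0$ is $(2+o(1))\sigma^2T_m\ln(1/\eta)$. Since $T_2=T_1$, two predictors require the same energy as one, to first order.
3. The bound of [2, Proposition 2] has exponent $P/(4\sigma^2)$, which Theorem 1 exceeds for every $m\ge3$. That bound therefore cannot be extended to rows chosen with feedback.

### C. Unknown Coefficient Settings

Proposition 1 remains valid when the designer does not know $w$, provided that (2) holds for the true $w$. Our algorithms do use $w$, and we do not determine the exponent when it is unknown. The algorithms also enumerate all $2^m$ supports, as does the minimum distance decoder of [2].

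## Appendix

### A. Proof of Lemma 1

By scaling, assume $\rho=1$. Put $u(s)=u_t$ for $s\in(t-1,t]$, and write $u^{(i)}$ for the $i$th coordinate of this function. We construct a path $z(s)\in\mathbb R^m$ that depends only on $u$ up to time $s$, and set

$$y_t=\int_{t-1}^t\langle u,z\rangle\,ds,\qquad r_b(s)=1-\int_0^s\langle u,z-b\rangle^2 .$$

Jensen's inequality gives $c_b\le1-r_b(n)$. Say that $b$ *survives* if $r_b(n)\ge0$. It suffices to find two survivors in $\mathcal H$.

**Stage 1.** Take $z=\mathbf 1/(m+1)$. Write

$$J=\int_0^s\|u\|^2,\qquad g=\int_0^s\langle u,\mathbf 1\rangle^2,\qquad h=\frac g{(m+1)^2}.$$

Expanding the squares gives

$$r_{\mathbf 0}=1-h,\qquad r_{\mathbf 1}=1-m^2h,\qquad\sum_ir_{\mathbf e_i}=m-J+(m+2)h.\tag{7}$$

In the general case $g\le mT_m\le(m+1)^2$, and in the single-predictor case $g=J\le T_m'\le(m+1)^2$. Hence $r_{\mathbf 0}\ge0$ throughout this stage.

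End the stage at the first time $s_1$ at which $m^2\max_ir_{\mathbf e_i}\le r_{\mathbf 0}$. If this never happens, then $\mathbf 0$ and some $\mathbf e_i$ survive. Otherwise equality holds at $s_1$, by continuity and because every $r_b$ starts at $1$.

From now on $J,g,h$ denote their values at $s_1$. Fix a maximizing index $i$ and write $r_{\mathbf e_i}(s_1)=a^2$ with $a\ge0$. By (7),

$$r_{\mathbf 0}(s_1)=m^2a^2=1-h,\qquad ma^2\ge m-J+(m+2)h.\tag{8}$$

**Stage 2.** Take $z=\frac m{m+1}\mathbf e_i$ until $\int_{s_1}^s(u^{(i)})^2$ reaches $(m+1)^2a^2$.

**Stage 3.** Take $z=\mathbf e_i$ for any time that remains.

These choices give

$$\int_{s_1}^n\langle u,z-\mathbf e_i\rangle^2\le a^2,\tag{9}$$

so $\mathbf e_i$ survives. Define

$$A=\int_{s_1}^n(u^{(i)})^2,\qquad B=\int_{s_1}^n\sum_{j\ne i}(u^{(j)})^2 .$$

If $A\le(m+1)^2a^2$, then $u^{(i)}=0$ almost everywhere in Stage 3. After $s_1$, the value $r_{\mathbf 0}$ therefore falls by $m^2A/(m+1)^2\le m^2a^2$, so $\mathbf 0$ also survives.

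In the single-predictor case, which includes $m=1$, this condition on $A$ always holds. Indeed, $h=J/(m+1)^2$, and adding the two relations in (8) gives

$$m(m+1)a^2\ge m+1-\frac{m}{m+1}J.$$

Hence $(m+1)^2a^2\ge T_m'-J\ge A$.

It remains to treat general rows with $m\ge2$ and $A>(m+1)^2a^2$. We show that $\mathbf 1$ survives. From $J+A+B\le T_m$ and (8),

$$B<1+\frac2m-(m+2)h-(m^2+m+1)\frac{1-h}{m^2}=\frac{m-1}{m^2}(1-g).$$

In particular $g<1$. Decompose

$$\langle u,\mathbf 1-z\rangle=\langle u,\mathbf e_i-z\rangle+\sum_{j\ne i}u^{(j)}.$$

By (9), the triangle inequality in $L^2$, and the Cauchy–Schwarz inequality,

$$\begin{aligned}
\int_{s_1}^n\langle u,\mathbf 1-z\rangle^2
&\le\Bigl(a+\sqrt{(m-1)B}\Bigr)^2\\
&\le\Bigl(\tfrac1m\sqrt{1-h}+\tfrac{m-1}m\sqrt{1-g}\Bigr)^2\\
&\le\tfrac1m(1-h)+\tfrac{m-1}m(1-g)\\
&=1-(m^2+m-1)h .
\end{aligned}$$

This is at most $1-m^2h=r_{\mathbf 1}(s_1)$, so $\mathbf 1$ survives. ∎

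### B. Proof of Lemma 2

**Part (a).** Write $T=T_m\ge4$ and $\chi=2b-\mathbf 1$. Flipping a coordinate preserves both the complementary pairs and the spectrum of the covariance. We may therefore assume that $\nu=\mathbb E\chi$ has nonnegative entries.

Consider the symmetric bilinear form with matrix

$$L=T\,\mathbb E[\chi\chi^\top]-4I .$$

The hypothesis says that $\operatorname{Cov}(\chi)\prec(4/T)I$, that is,

$$L(f,f)<T\langle f,\nu\rangle^2\qquad\text{for all }f\ne0.\tag{10}$$

Since $L_{ii}=T-4\ge0$, this forces $\nu_i>0$ for all $i$.

Let $f,f'$ be nonzero nonnegative vectors with disjoint supports, such that $L(f,f)\ge0$ and $L(f',f')\ge0$. Apply (10) to the vector $f/\langle f,\nu\rangle-f'/\langle f',\nu\rangle$, which is orthogonal to $\nu$. The arithmetic–geometric mean inequality then gives the reverse Cauchy–Schwarz inequality

$$L(f,f')>\sqrt{L(f,f)\,L(f',f')}.\tag{11}$$

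*The pair $\{\mathbf 0,\mathbf 1\}$.* For $i\ne j$, (11) gives $L_{ij}>T-4$. As $L_{ij}=T(1-2p\{b_i\ne b_j\})$, we obtain $p\{b_i\ne b_j\}<2/T$. A nonconstant $b$ has at least $m-1$ disagreeing pairs of coordinates. Therefore

$$(m-1)\,p\{b\notin\{\mathbf 0,\mathbf 1\}\}<\binom m2\frac2T .$$

So $p(\{\mathbf 0,\mathbf 1\})>1-m/T=\theta$.

*The other pairs.* Let $S$ be a nonempty proper subset of $\{1,\dots,m\}$, and let $\omega$ be the mass of $\{\mathbf 1_S,\mathbf 1_{S^c}\}$. Put

$$f=\frac{\mathbf 1_S}{|S|},\qquad f'=\frac{\mathbf 1_{S^c}}{|S^c|},\qquad\kappa=\frac{m-2}{m(m-1)}.$$

All entries of $L$ are at least $T-4$. Also $|\langle f,\chi\rangle|\le1$ and $\|f\|^2\ge1/(m-1)$. Hence

$$(m-1)^2\kappa=T-4\le L(f,f)\le T-\frac4{m-1}=(m+1)^2\kappa,$$

and the same holds for $f'$. By (11),

$$L(f-f',f-f')<\Bigl(\sqrt{L(f,f)}-\sqrt{L(f',f')}\Bigr)^2\le4\kappa .$$

On the other hand, $|\langle f-f',\chi\rangle|=2$ on the pair in question, and $\|f-f'\|^2\le m/(m-1)$. Thus

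$$L(f-f',f-f')\ge4T\omega-\frac{4m}{m-1}.$$

The two bounds give $T\omega<\frac m{m-1}+\kappa=1+\frac2m$, so $\omega<\theta$.

**Part (b).** Here $1/T_m'=\theta(1-\theta)$ and $\theta\le1/2$. So each coordinate takes its less likely value with probability below $\theta$. By the union bound, the point formed from the more likely values has mass above $1-m\theta=\theta$. Every other point takes a less likely value in some coordinate, so it has mass below $\theta$. ∎

### C. Proof of Proposition 2

We first analyze the process that performs steps 1–3 for all $K$ environments. It agrees with Algorithm 1 up to time $\tau$, and with Algorithm 2 throughout.

**A potential.** Let $H$ denote entropy and $D$ relative entropy. For a class $C$ and a function $\ell$ on $\{0,1\}^m$, define

$$F_C(\ell)=\max_{p':\,p'(C)\le\theta}\Bigl\{\mathbb E_{p'}\ell+\frac{H(p')}\beta\Bigr\},\qquad F(\ell)=\min_CF_C(\ell),$$

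where $p'$ ranges over probability distributions. We claim that

$$F(\ell_k)\ge\ell_k(\hat b_k)-(1-\theta)M_k.\tag{12}$$

For $C=[\hat b_k]$, put mass $\theta$ on $\hat b_k$ and mass $1-\theta$ on the best point outside $C$. For any other $C$, put all the mass on $\hat b_k$. This proves (12).

With $q\propto e^{\beta\ell}$, the objective defining $F_C$ equals

$$\beta^{-1}\Bigl(\ln\sum_be^{\beta\ell(b)}-D(p'\|q)\Bigr).$$

Let $p$ be obtained from $q$ and $C$ as in step 2. For every feasible $p'$,

$$D(p'\|q)\ge D(p'\|p)+D(p\|q).\tag{13}$$

This is the Pythagorean inequality of [14]. It is trivial if $p=q$. Otherwise $\ln(p/q)$ takes two values, the smaller one on $C$, and $p'(C)\le p(C)$. Hence $\mathbb E_{p'}\ln(p/q)\ge\mathbb E_p\ln(p/q)$, which is (13).

Thus $p$ attains $F_C(\ell)$. The divergence $D(p\|q)$ is a nondecreasing function of $q(C)$, so the heaviest class attains $F(\ell)$. For that class and any increment $\Delta$, (13) and the Gibbs variational formula give

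$$\begin{aligned}
F(\ell+\Delta)\le F_C(\ell+\Delta)
&\le F(\ell)+\max_{p'}\Bigl\{\mathbb E_{p'}\Delta-\frac{D(p'\|p)}\beta\Bigr\}\\
&=F(\ell)+\frac1\beta\ln\mathbb E_pe^{\beta\Delta}.
\end{aligned}\tag{14}$$

**One environment.** Condition on the past, and write $\mu=\mu_{k+1}$. Under $\mathsf P_{\mathbf 0}$, the increment of the log-likelihood ratio is $\Delta(b)=\mu(b)Z-\mu(b)^2/2$ with $Z\sim\mathcal N(0,1)$. If $\phi$ is the standard normal density, then

$$\mathbb E_Z\bigl(\mathbb E_pe^{\beta\Delta}\bigr)^{1/\beta}=\int\Bigl(\sum_bp(b)\,\phi(y-\mu(b))^\beta\Bigr)^{1/\beta}dy .$$

This integral, which is of Gallager's type [15], is unchanged when a constant is added to $\mu$. So we may assume $\mathbb E_p\mu=0$. Then (5) gives $\mathbb E_p\Delta\le-\delta$.

The values of $\mu$ lie in an interval of length $d=\sqrt{m\varepsilon}$ that contains $0$. For fixed $Z$, the values of $\Delta$ therefore lie in an interval of length $d|Z|+d^2/2$. Hoeffding's lemma states that $\ln\mathbb Ee^{\beta X}\le\beta\,\mathbb EX+\beta^2r^2/8$ when $X$ lies in an interval of length $r$. With $\beta=1/(d^2\sqrt K)$, it gives

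$$\frac1\beta\ln\mathbb E_pe^{\beta\Delta}\le-\delta+\frac{Z^2}{4\sqrt K}+\frac{d^2}{16\sqrt K}.$$

We have $\mathbb Ee^{sZ^2}\le e^{2s}$ for $0\le s\le1/4$, and $F(0)\le m\ln2/\beta$. Iterating (14) yields, for $0\le k\le K$,

$$\mathbb E_{\mathbf 0}\,e^{F(\ell_k)}\le e^{-k\delta+R},\qquad R=\frac{\sqrt K}2+\Bigl(m\ln2+\frac1{16}\Bigr)\frac{mW}{\sqrt K}.$$

Under the uniform prior, the data from the first $k$ environments have density $2^{-m}\sum_be^{\ell_k(b)}\le e^{\ell_k(\hat b_k)}$ relative to $\mathsf P_{\mathbf 0}$. By (12),

$$\mathbb E\,e^{-(1-\theta)M_k}\le e^{-k\delta+R}.\tag{15}$$

Moreover, the posterior probability that $b\notin[\hat b_k]$ is at most $2^me^{-M_k}$.

**Algorithm 2.** Its error is at most $2^m\,\mathbb Ee^{-M_K}\le2^me^{-K\delta+R}$. Since $K\delta=W/(2T)$ and $m\ln2+1/16\le m$, this implies (6).

**Algorithm 1.** Since $M_0=0$, we have $1\le\tau\le K$. On $\{\tau=k\}$ we have $\theta M_k\ge(K-k)\delta$. So (15) gives

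$$\mathsf P\{\tau=k,\ b\notin[\hat b_k]\}\le2^me^{-(K-k)\delta}\,\mathbb Ee^{-(1-\theta)M_k}\le2^me^{-K\delta+R}.\tag{16}$$

On $\{\tau=k\}$ we also have $\theta M_{k-1}<(K-k+1)\delta$. Markov's inequality and (15) give

$$\mathsf P\{\tau=k\}\le\exp\Bigl\{-K\delta+R+(K-k+1)\frac\delta\theta\Bigr\}.$$

In each environment of Phase 2, the means of the two candidates differ by $\sqrt{m\varepsilon}$. Given $\tau=k$ and $b\in[\hat b_k]$, Phase 2 therefore errs with probability at most $e^{-m(K-k)\varepsilon/8}$. For $m\ge2$,

$$\frac\delta\theta=\frac\varepsilon{2+4/m}\le\min\Bigl\{\frac{m\varepsilon}8,\frac\varepsilon2\Bigr\}.$$

Consequently,

$$\mathsf P\{\tau=k,\ b\in[\hat b_k],\ \text{Phase 2 errs}\}\le e^{-K\delta+R+\varepsilon/2}.\tag{17}$$

Summing (16) and (17) over $k$ gives

$$P_{\rm err}\le2^{m+1}Ke^{-W/(2T)+R+\varepsilon/2}.$$

Finally, $\varepsilon\le W/\sqrt K$, and $m(m\ln2+1/16)+1/2\le m^2$ for $m\ge2$. This proves (6). ∎
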